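\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Quantum Popov robust stability analysis\\ without smoothness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies open quantum systems with linear coupling operators whose quadratic Hamiltonian is subject to a non-quadratic perturbation. We prove that the Popov frequency domain condition implies robust mean square stability when the perturbation satisfies only a finite, symmetrically ordered sector bound. The bounds on second derivatives and the sign condition in the existing quantum Popov criterion are removed, any number of non-commuting channels is allowed, and the Popov parameter may have either sign. The proof subtracts a multiple of the von Neumann entropy from the usual Lyapunov function. For one mode with both quadratures perturbed in the standard sector, the criterion is also necessary. For any number of modes and perturbations with bounded second derivatives, we show that mean square stability is equivalent to exponential ultimate boundedness of a classical differential equation. The results are applied to a detuned cavity containing a saturated Kerr medium.
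\end{abstract}

\section{Introduction}\label{sec:intro}
Nonlinear optical elements such as Kerr media contribute non-quadratic terms to the Hamiltonian of an open quantum system. These terms are seldom known accurately at high intensity, where saturation sets in. One therefore seeks conditions on the linear part of the system which keep the mean photon number bounded for every nonlinearity in a given sector.

A small gain condition of this type was obtained in \cite{PUJ}, using the dissipativity theory of \cite{JG}. A Popov condition for quadratic perturbations was given in \cite{JPU}. The work closest to ours is that of Petersen \cite{Pet}, who presented a Popov criterion for a non-quadratic function of one operator and its adjoint. In addition to the sector bound, that criterion requires the perturbation to be non-negative, to have a quadratic upper bound, and to have bounded second derivatives. Related papers treat a parametric amplifier \cite{PetOPA}, dynamic uncertainty \cite{PetDyn}, non-quadratic performance \cite{PetPerf} and exponential moments \cite{VP}. The paper \cite{SVP} needs only an operator inequality on the drift, but its Lyapunov operator is quadratic and it has no Popov multiplier. Finite time bounds on energy growth are studied in \cite{vL}.

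Our main result, Theorem \ref{T1}, shows that a symmetrically ordered finite sector bound is the only assumption on the perturbation which the quantum Popov criterion needs. It allows several non-commuting channels and any real Popov parameter. Theorem \ref{T2} shows that the criterion is necessary as well as sufficient for a single mode with both quadratures perturbed in the standard sector. Theorem \ref{T3} retains the bounds on second derivatives, drops the sector bound, and gives a necessary and sufficient condition for any number of modes. It applies in particular to the uncertainty set of \cite{Pet}, and it yields a quantum Zames--Falb criterion for slope restricted perturbations.

Second derivatives enter the Popov argument because the Lyapunov operator contains the perturbation, so that its It\^o correction contains the Hessian. Under a sector bound alone, this correction can be as large as the dissipation. We bound it in terms of the Wigner--Yanase skew information \cite{WY} of the state, which in turn is controlled by the growth of the entropy. The unknown Hamiltonian does not contribute to that growth. Entropy is used in a similar way for classical diffusions with rough divergence free drift; e.g., see \cite{FHM}. Our entropy inequality is a variant of the quantum de Bruijn identities of \cite{KS,TBZP}. Theorem \ref{T3} combines a coherent state estimate in the manner of \cite{Hepp,GP} with a standard converse Lyapunov construction \cite{Kha}.

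Section \ref{sec:systems} states and proves the results and compares them with \cite{Pet}. Section \ref{sec:example} treats the cavity, and Section \ref{sec:conclusions} concludes.

\section{Robust Stability of Quantum Systems with Non-quadratic Hamiltonians}\label{sec:systems}
We consider an $n$-mode system with parameters $(S,L,H)$ and $S=I$, driven by vacuum fields. Write the annihilation operators as $a_j=(q_j+ip_j)/\sqrt2$ and let $x=(q_1,\dots,q_n,p_1,\dots,p_n)^T$. Then
\[
[x_j,x_k]=i\Theta_{jk},\qquad \Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \Lambda:=x^Tx=2a^\dagger a+n .
\]
The Hamiltonian and coupling operators are
\begin{equation}\label{sys}
H=\tfrac12x^TMx+f,\qquad L=Nx,
\end{equation}
where $M$ is real symmetric, $N\in\mathbb C^{m\times2n}$, and $f$ is the perturbation Hamiltonian. The nominal drift matrix is
\[
A=\Theta\big(M+\im(N^\dagger N)\big).
\]

By an operator we mean a continuous linear map from Schwartz functions on $\R^n$ to tempered distributions. No power series or ordering rule is assumed. The space $\cH_r$ is the completion of the Schwartz space in the norm $\|\psi\|_r=\|\Lambda^{r/2}\psi\|$. Inner products are antilinear in the first argument. For vectors of operators, inner products and squared norms are summed over the components; thus $\|x\psi\|=\|\psi\|_1\ge\|\psi\|$. The gradient of an operator $u$ and its coherent state symbol are
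\[
\nabla u=(\partial_ju)_j:=i\Theta[x,u],\qquad \hat u(\xi):=\ip{\xi|u|\xi},\quad \xi\in\R^{2n}.
\]
Here $|\xi\rangle=D(\xi)|0\rangle$, where $|0\rangle$ is the vacuum and $D(\xi)=e^{-i\xi^T\Theta x}$, so that $D(\xi)^*xD(\xi)=x+\xi$. On polynomials in $x$, $\nabla$ is the formal gradient. A Hermitian operator is called {\em admissible} if its gradient is bounded from $\cH_1$ to $\cH_0$. By Lemma \ref{L1} below, such an operator is bounded from $\cH_2$ to $\cH_0$ and from $\cH_1$ to $\cH_{-1}$.

For admissible $f$, the generator is
\[
\cL(Y)=i[H,Y]+\tfrac12L^\dagger[Y,L]+\tfrac12[L^\dagger,Y]L .
\]
A {\em test operator} is a self-adjoint $Y$ which is bounded on both $\cH_0$ and $\cH_1$. For such $Y$, the map $\cL(Y):\cH_1\to\cH_{-1}$ is bounded. If $\rho=\sum_i\pi_i|e_i\rangle\langle e_i|$ is the spectral decomposition of a density operator with $\tr\rho\Lambda<\infty$, and $V:\cH_1\to\cH_{-1}$ is bounded, we write $\ip{V}_\rho=\sum_i\pi_i\ip{e_i,Ve_i}$. A {\em trajectory} is a trace norm continuous family of density operators $\rho(t)$ such that $E(t):=\ip{\Lambda}_{\rho(t)}$ is locally bounded and the master equation
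\begin{equation}\label{master}
\ip{Y}_{\rho(t)}-\ip{Y}_{\rho(s)}=\int_s^t\ip{\cL(Y)}_{\rho(r)}\,dr
\end{equation}
holds for all test operators. Lemma \ref{L3} shows that each initial state with $E(0)<\infty$ has exactly one trajectory. The following is the stability notion of \cite{Pet}.

\begin{definition}\label{D1}
The system (\ref{sys}) is {\em robustly mean square stable} over a set $\cW$ of admissible operators if, for some $c_1,c_2>0$ and $c_3\ge0$, all trajectories with $f\in\cW$ satisfy
\begin{equation}\label{ms}
E(t)\le c_1e^{-c_2t}E(0)+c_3\qquad\forall t\ge0 .
\end{equation}
\end{definition}

We use two sets of perturbations. For the first, fix $C\in\R^{d\times2n}$ and let $z=Cx$. The components of $z$ need not commute. Fix $\delta\ge0$ and real matrices $\Pi_1=\Pi_1^T\ge0$, $\Pi_2$ and $\Pi_3=\Pi_3^T>0$, and let
\[
\sigma(z,w)=\ip{z,\Pi_1z}+2\re\ip{z,\Pi_2w}-\ip{w,\Pi_3w}.
\]
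The set $\cW_{\rm sec}$ consists of the Hermitian operators $f$ such that $\nabla f=C^Tw$, where $w$ is a vector of Hermitian operators with values in $\cH_0$ and
\begin{equation}\label{sector}
\sigma(z\psi,w\psi)\ge-\delta\|\psi\|\,\|\psi\|_1\qquad\text{for all Schwartz functions }\psi .
\end{equation}
Since $\Pi_3>0$, the maps $w:\cH_1\to\cH_0$ are uniformly bounded on this set. Hence its elements are admissible, and (\ref{sector}) extends to $\cH_1$. The {\em standard sector} $[0,2/\gamma]$, $\gamma>0$, is the case
\begin{equation}\label{standard}
\sigma(z,w)=2\re\ip{z,w}-\gamma\|w\|^2=\gamma^{-1}\|z\|^2-\gamma\|w-z/\gamma\|^2 .
\end{equation}

The second set $\cW_{\rm sm}$ consists of the Hermitian operators $f$ such that, for a fixed $\beta$,
\[
\|\partial_j\partial_kf\|\le\beta\quad\text{for all }j,k,\qquad|\nabla\hat f(0)|\le\beta .
\]
These are admissible by Lemma \ref{L1} applied to $\partial_jf$.

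Let $B=\Theta C^T$ and $G(s)=C(sI-A)^{-1}B$. The Popov condition with parameter $\theta\in\R$ is
\begin{equation}\label{popov}
\sigma\big(G(i\omega)u,u\big)+2\theta\re\big(i\omega\,u^\dagger G(i\omega)u\big)<0\qquad\forall\omega\in\R,\ u\in\mathbb C^d\setminus\{0\}.
\end{equation}
For the standard sector, it reads $\gamma I-(1+i\theta\omega)G(i\omega)-(1-i\theta\omega)G(i\omega)^\dagger>0$.

\begin{theorem}\label{T1}
Suppose that $A$ is Hurwitz and that (\ref{popov}) holds for some $\theta\in\R$. Then the system (\ref{sys}) is robustly mean square stable over $\cW_{\rm sec}$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that $n=1$, that $C$ is an invertible $2\times2$ matrix, and that $\sigma$ is given by (\ref{standard}). Then the following are equivalent:
\begin{enumerate}
\item[(a)] the system is robustly mean square stable over $\cW_{\rm sec}$;
\item[(b)] $A$ is Hurwitz and $G(0)+G(0)^T<\gamma I$;
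\item[(c)] $A$ is Hurwitz and (\ref{popov}) holds for some $\theta\in\R$.
\end{enumerate}
\end{theorem}

For $f\in\cW_{\rm sm}$, let $\Phi_t$ be the flow on $\R^{2n}$ of the globally Lipschitz equation
\begin{equation}\label{ode}
\dot\xi=F(\xi):=A\xi+\Theta\nabla\hat f(\xi).
\end{equation}

\begin{theorem}\label{T3}
Let $\cW$ be any subset of $\cW_{\rm sm}$. The system (\ref{sys}) is robustly mean square stable over $\cW$ if and only if there are $c_1,c_2>0$ and $c_3\ge0$ such that
\begin{equation}\label{cl}
|\Phi_t(\xi)|^2\le c_1e^{-c_2t}|\xi|^2+c_3\qquad\forall f\in\cW,\ \xi\in\R^{2n},\ t\ge0 .
\end{equation}
If one of (\ref{ms}) and (\ref{cl}) holds with rate $c_2$, the other holds with every rate in $(0,c_2)$ and suitable $c_1,c_3$.
\end{theorem}

\begin{corollary}\label{C1}
Let $A$ be Hurwitz and $k>0$. Suppose that there are $\epsilon>0$ and a non-negative measure $\mu$ on $\R$ of mass at most one such that $Z(\omega)=1-\int e^{-i\omega s}d\mu(s)$ satisfies
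\begin{equation}\label{zf}
\re\big[Z(\omega)\,u^\dagger(k^{-1}I-G(i\omega))u\big]\ge\epsilon|u|^2\qquad\forall\omega\in\R,\ u\in\mathbb C^d .
\end{equation}
Then the system is robustly mean square stable over the set of $f\in\cW_{\rm sm}$ which satisfy $0\le\sum_{j,l}\xi_j\xi_l\,\partial_j\partial_lf\le k|C\xi|^2$ for all $\xi\in\R^{2n}$.
\end{corollary}

The proofs rest on the lemmas below. The letter $K$ denotes a constant which may change from line to line. In Lemma \ref{L7} and in the proofs of the theorems and the corollary, it is independent of $f$ and of the initial state.

We recall some facts about coherent states \cite{Fol}. The map $(U\psi)(\xi)=(2\pi)^{-n/2}\ip{\xi|\psi}$ is an isometry into $L^2(\R^{2n})$, and $\|(1+|\xi|)^kU\psi\|\le K\|\psi\|_k$ for $k=1,2$. The anti-Wick quantization $\Op(g)=U^*gU$ preserves positivity, and $\Op(\xi^TP\xi)=x^TPx+\frac12\tr P$ for symmetric $P$. Convolution with the Gaussian density of covariance $I/2$ takes $g$ to the Weyl symbol of $\Op(g)$, and takes the Weyl symbol of $u$ to $\hat u$. With $\chi$ a standard Gaussian vector, put
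\begin{equation}\label{average}
u_\eta=\mathbb E\big[D(\eta\chi)^*uD(\eta\chi)\big].
\end{equation}
It follows that $\hat u$ is the Weyl symbol of $u_{1/\sqrt2}$ and that $\Op(\hat u)=u_1$.

\begin{lemma}\label{L1}
Let $r\in\{0,1\}$ and suppose that $\|\nabla u\,\psi\|\le b\|\psi\|_r$. Then, with $K$ depending only on $n$,
\[
|\nabla\hat u(\xi)|\le Kb(1+|\xi|)^r,\quad\|(u-\Op(\hat u))\psi\|\le Kb\|\psi\|_r,\quad\|(u-\hat u(0))\psi\|\le Kb\|\psi\|_{r+1}.
\]
If $r=1$, then $\|(u-\hat u(0))\psi\|_{-1}\le Kb\|\psi\|_1$. If $r=0$, then $\|u^*\psi\|\le\|u\psi\|+Kb\|\psi\|$.
\end{lemma}
\pf We have
\begin{equation}\label{shift}
\frac{\partial}{\partial\xi_j}\big(D(\xi)^*uD(\xi)\big)=D(\xi)^*(\partial_ju)D(\xi),\qquad\|D(\xi)\psi\|_1\le(1+|\xi|)\|\psi\|_1 .
\end{equation}
Thus $\nabla\hat u=\widehat{\nabla u}$, which gives the first bound. Also $\|(D(\xi)^*uD(\xi)-u)\psi\|\le b|\xi|(1+|\xi|)^r\|\psi\|_r$, and averaging over $\xi=\chi$ gives the second. The function $g=\hat u-\hat u(0)$ satisfies $|g|\le Kb(1+|\xi|)^{r+1}$. The weighted bounds for $U$, applied to $U^*gU$, now give both estimates on $u-\hat u(0)$.

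Let $r=0$. The kernel of $UU^*$ has modulus $(2\pi)^{-n}e^{-|\xi-\xi'|^2/4}$ and $\hat u$ is Lipschitz, so $\|[UU^*,\hat u]\|\le Kb$ by Schur's test. Since $U\Op(\hat u)-\hat uU=[UU^*,\hat u]U$, the norms $\|u\psi\|$ and $\|\hat uU\psi\|$ differ by at most $Kb\|\psi\|$. The same argument applies to $u^*$, whose symbol is the complex conjugate of $\hat u$. \eop

Let $n_1^T,\dots,n_{2m}^T$ be the rows of $\re N$ and $\im N$. Put $y_l=n_l^Tx$ and $\Omega=\sum_l\Theta^Tn_ln_l^T\Theta$, and let $\nu$ be the real constant $\sum_j[L_j,L_j^*]$. We write $\cL_0$ for the generator with $f=0$.

\begin{lemma}\label{L2}
For admissible $V$,
\begin{equation}\label{gen}
\ip{\psi,\cL_0(V)\psi}=\re\ip{\nabla V\psi,Ax\psi}+\sum_l\im\ip{y_l\psi,n_l^T\Theta\nabla V\psi}.
\end{equation}
If $V=x^TPx+c^Tx$ with $P=P^T$ and $c$ real, the last sum equals $\tr(P\Omega)\|\psi\|^2$, and $\ip{\psi,i[f,V]\psi}=\re\ip{\nabla V\psi,\Theta\nabla f\psi}$ for admissible $f$.
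\end{lemma}
\pf Since $[x,V]=i\Theta\nabla V$, the Leibniz rule shows that $i[\frac12x^TMx,V]$ has quadratic form $\re\ip{\nabla V\psi,\Theta Mx\psi}$. The formula for $i[f,V]$ follows in the same way. For $L_j=(\alpha+i\alpha')^Tx$ with $\alpha,\alpha'$ real, we have $[V,L_j]=(\alpha'-i\alpha)^T\Theta\nabla V$. Therefore
\begin{align*}
\re\ip{L_j\psi,[V,L_j]\psi}={}&\re\ip{\nabla V\psi,\Theta(\alpha\alpha'^T-\alpha'\alpha^T)x\psi}\\
&+\im\ip{\alpha^Tx\psi,\alpha^T\Theta\nabla V\psi}+\im\ip{\alpha'^Tx\psi,\alpha'^T\Theta\nabla V\psi}.
\end{align*}
The matrices $\alpha\alpha'^T-\alpha'\alpha^T$ sum to $\im(N^\dagger N)$, which proves (\ref{gen}). The value $\tr(P\Omega)$ follows from the commutation relations. \eop

Let $Q_k$ be the spectral projection of $\Lambda$ on $[0,k]$, and let $J=-iH-\frac12L^\dagger L$. For a test operator $Y$,
\begin{equation}\label{weak}
\ip{\psi,\cL(Y)\psi}=2\re\ip{Y\psi,J\psi}+\ip{L\psi,YL\psi}.
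\end{equation}
Let $\cV$ be the real Hilbert space of self-adjoint Hilbert--Schmidt operators with finite norm $\|\Lambda^{1/2}Y\|_{\rm HS}$. Its elements are test operators. For $Y\in\cV$ we have $\ip{\cL(Y)}_\rho=\cB(\rho,Y)$, where
\[
\cB(X,Y)=2\re\ip{\Lambda^{1/2}Y,\Lambda^{-1/2}JX}_{\rm HS}+\sum_j\re\ip{L_j^*Y,(L_jX)^*}_{\rm HS}
\]
is a bounded bilinear form on $\cV$. A trajectory is locally bounded in $\cV$, because $\|\rho\|_\cV^2\le\ip\Lambda_\rho$. The functions of time integrated below are measurable, as one sees by compressing with $Q_k$ and letting $k\to\infty$.

The next two lemmas justify the use of unbounded Lyapunov operators. They use standard approximation methods; compare \cite{CF,vL}.

\begin{lemma}\label{L3}
If $f$ is admissible, every density operator $\rho_0$ with $\tr\rho_0\Lambda<\infty$ is the initial state of exactly one trajectory.
\end{lemma}
\pf Let $\rho_k(t)$ solve the finite dimensional master equation with data $Q_kHQ_k$, $Q_kL_jQ_k$ and $Q_k\rho_0Q_k$. On the range of $Q_k$, its generator maps $\Lambda$ to the form
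\[
\ip{\psi,i[H,\Lambda]\psi}+\re\ip{Q_kL\psi,[\Lambda,L]\psi}\le K\|\psi\|_1^2,
\]
where we used Lemma \ref{L2}. Hence $\tr\rho_k(t)\Lambda\le e^{Kt}\tr\rho_0\Lambda$. On bounded time intervals the $\rho_k(t)$ therefore lie in a set which is compact in trace norm. If $Y=Q_lYQ_l$, then $\cL(Y)$ is bounded on $\cH_0$, and $\rho_k$ satisfies (\ref{master}) for all large $k$. The matrix entries of $\rho_k$ are thus equicontinuous, and a subsequence converges locally uniformly in trace norm. The limit is a continuous family of density operators which obeys the same energy bound and satisfies (\ref{master}) for these $Y$. For any test operator, $Q_lYQ_l\to Y$ boundedly and strongly on $\cH_0$ and $\cH_1$. So (\ref{master}) follows from (\ref{weak}) by dominated convergence.

The difference $X(t)$ of two trajectories is locally bounded in $\cV$, with derivative $\cB(X,\cdot)$ locally bounded in the dual space. By the Lions--Magenes lemma \cite[Ch.~III, Lemma 1.2]{Tem}, $\|X\|_{\rm HS}^2$ is then absolutely continuous with derivative $2\cB(X,X)$. The Hamiltonian does not contribute to this expression, and
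\[
2\cB(X,X)\le\sum_j\big(\|L_j^*X\|_{\rm HS}^2-\|L_jX\|_{\rm HS}^2\big)=\nu\|X\|_{\rm HS}^2 .
\]
Gronwall's inequality gives uniqueness. \eop

\begin{lemma}\label{L4}
Let $f$ and $V$ be admissible, and suppose that $[f,V]:\cH_2\to\cH_{-2}$ extends to a bounded map from $\cH_1$ to $\cH_{-1}$. Then every trajectory satisfies (\ref{master}) with $Y=V$.
\end{lemma}
\pf The commutators $[H,V]$ and $[\Lambda,H]$ are bounded from $\cH_1$ to $\cH_{-1}$, by the hypothesis and the proof of Lemma \ref{L2}. Let $R=(1+\epsilon\Lambda)^{-1}$. As $\epsilon\to0$, we have $R\to I$ on $\cH_r$ and $\epsilon R\to0$ from $\cH_r$ to $\cH_{r+2}$, in both cases strongly and with norms at most one. The operator $RVR$ is a test operator, and
\begin{align*}
[H,RVR]&=R[H,V]R+T-T^*,\qquad T=R[\Lambda,H](\epsilon R)VR,\\
[RVR,L_j]&=R[V,L_j]R+R[L_j,\Lambda](\epsilon R)VR+RV(\epsilon R)[L_j,\Lambda]R .
\end{align*}
Here $[L_j,\Lambda]$ is linear in $x$. By Lemma \ref{L1}, $T\to0$ boundedly and strongly from $\cH_1$ to $\cH_{-1}$. The last two terms of the second line tend to zero in the same way from $\cH_1$ to $\cH_0$. Thus $RVR\to V$ and $\cL(RVR)\to\cL(V)$ pointwise as forms on $\cH_1$, with uniform bounds. Dominated convergence in (\ref{master}) completes the proof. \eop

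We now introduce the entropy and the skew information
\[
\mathsf S(\rho)=-\tr\rho\log\rho,\qquad\mathsf I(\rho)=\sum_j\|[L_j,\rho^{1/2}]\|_{\rm HS}^2=\sum_l\|[y_l,\rho^{1/2}]\|_{\rm HS}^2 .
\]
The last equality holds because each $[y_l,\rho^{1/2}]$ is skew-adjoint. Both quantities are finite when $\ip\Lambda_\rho$ is finite. In particular, the Gibbs variational principle gives
\begin{equation}\label{gibbs}
0\le\mathsf S(\rho)\le\lambda\ip\Lambda_\rho+\log\tr e^{-\lambda\Lambda}\qquad\forall\lambda>0 .
\end{equation}

\begin{lemma}\label{L5}
If $f$ is admissible, every trajectory satisfies
\[
\mathsf S(\rho(t))-\mathsf S(\rho(s))\ge\int_s^t\big(\mathsf I(\rho(r))-\nu\big)\,dr,\qquad0\le s\le t .
\]
\end{lemma}
\pf For $\epsilon>0$ let $\phi(p)=\log(1+p/\epsilon)$, let $\tilde\phi(p)=\int_0^p\phi$, and put $h_\epsilon(r)=\tr\tilde\phi(\rho(r))$. The function $h_\epsilon$ is continuous, and $\|\phi(\rho)\|_\cV\le\|\rho\|_\cV/\epsilon$. As $\tilde\phi$ is convex, Klein's inequality and (\ref{master}) give
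\[
h_\epsilon(r-\tau)-h_\epsilon(r)\ge\tr\big[\phi(\rho(r))\big(\rho(r-\tau)-\rho(r)\big)\big]=-\cB\Big(\int_{r-\tau}^r\rho(r')\,dr',\ \phi(\rho(r))\Big).
\]
Divide by $\tau$, integrate over $r\in[s+\tau,t]$ and let $\tau\to0$. The time averages of $\rho$ converge to $\rho$ in $L^2$ with values in $\cV$, so
\begin{equation}\label{chain}
h_\epsilon(s)-h_\epsilon(t)\ge-\int_s^t\cB\big(\rho(r),\phi(\rho(r))\big)\,dr .
\end{equation}
In terms of the eigenvalues $\pi_i$ of $\rho$,
\[
h_\epsilon+1+\log\epsilon=\sum_i\pi_i\log(\pi_i+\epsilon)+\sum_i\epsilon\log(1+\pi_i/\epsilon).
\]
As $\epsilon\to0$, the first sum decreases to $-\mathsf S(\rho)$. The second tends to zero, since its terms are dominated by $\pi_i$. Hence the left side of (\ref{chain}) tends to $\mathsf S(\rho(t))-\mathsf S(\rho(s))$.

For the right side, fix a time and a complete orthonormal eigenbasis $(e_i)$ of $\rho$. If $\pi_i+\pi_k>0$, one of $e_i,e_k$ lies in $\cH_1$, and we set $m_{ki}=\sum_j|\ip{e_k,L_je_i}|^2$. Otherwise we set $m_{ki}=0$. The sums $\sum m_{ki}\pi_i$ and $\sum m_{ki}\pi_k$ are the expectations of $\sum_jL_j^*L_j$ and $\sum_jL_jL_j^*$. So they are at most $K\ip\Lambda_\rho$, and the second equals the first plus $\nu$. By (\ref{weak}),
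\[
-\cB(\rho,\phi(\rho))=\sum_{i,k}m_{ki}\,\pi_i\log\frac{\pi_i+\epsilon}{\pi_k+\epsilon}.
\]
The inequality $\log y\ge1-1/y$ gives, for $p,q\ge0$,
\[
p\log\frac{p+\epsilon}{q+\epsilon}\ge-q,\qquad\lim_{\epsilon\to0}\,p\log\frac{p+\epsilon}{q+\epsilon}\ge2p-2\sqrt{pq}=(\sqrt p-\sqrt q)^2+p-q .
\]
The first bound allows Fatou's lemma to be applied to the sum and then to the time integral. Since $\sum m_{ki}(\sqrt{\pi_i}-\sqrt{\pi_k})^2=\mathsf I(\rho)$, the second bound gives the result. \eop

\begin{lemma}\label{L6}
Let $A$ be Hurwitz. Then (\ref{popov}) holds if and only if there are a real symmetric $P>0$ and an $\epsilon>0$ such that, for all real $\xi$ and $u$,
\begin{equation}\label{lmi}
2\xi^TP(A\xi+Bu)+2\theta u^TCA\xi+\sigma(C\xi,u)\le-\epsilon(|\xi|^2+|u|^2).
\end{equation}
\end{lemma}
\pf The matrix $CB=C\Theta C^T$ is real and antisymmetric, so $\re(u^\dagger CBu)=0$. Hence the left side of (\ref{popov}) is the value of $\sigma(C\xi,u)+2\theta\re(u^\dagger CA\xi)$ at $\xi=(i\omega I-A)^{-1}Bu$. At $\omega=\infty$ this value is $-u^\dagger\Pi_3u<0$. By the strict Kalman--Yakubovich--Popov lemma \cite{Ran}, which needs no controllability, negativity for all $\omega\in\R\cup\{\infty\}$ is equivalent to (\ref{lmi}) for some symmetric $P$. Setting $u=0$ gives $A^TP+PA<0$, so $P>0$. \eop

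The next lemma replaces the sign conditions on $f$ and $\theta$. It assumes $\hat f(0)=0$, which can be arranged by adding a constant to $f$.

\begin{lemma}\label{L7}
Suppose that (\ref{lmi}) holds with $P>0$. There is $b>0$ such that, for all $f\in\cW_{\rm sec}$ with $\hat f(0)=0$, the operator $V=x^TPx+2\theta f$ satisfies $b\Lambda-K\le V\le K\Lambda$.
\end{lemma}
\pf The upper bound follows from Lemma \ref{L1}. For the lower bound, write $z|\xi\rangle=C\xi\,|\xi\rangle+z^\perp$ and $w|\xi\rangle=\hat w(\xi)|\xi\rangle+w^\perp$, where the components of $z^\perp$ and $w^\perp$ are orthogonal to $|\xi\rangle$. Then
\[
\sigma\big(z|\xi\rangle,w|\xi\rangle\big)=\sigma(C\xi,\hat w(\xi))+\sigma(z^\perp,w^\perp),\qquad\sigma(z^\perp,w^\perp)\le K\|z^\perp\|^2\le K .
\]
So (\ref{sector}) gives $\sigma(C\xi,\hat w)\ge-K(1+|\xi|)$. The function $\sigma(C\xi,\cdot)$ is concave and is non-negative at zero. The same bound therefore holds with $\tau\hat w$ in place of $\hat w$, for $0\le\tau\le1$.

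Let $v_\tau(\xi)=\xi^TP\xi+2\theta\tau\hat f(\xi)$. Since $\nabla\hat f=C^T\hat w$, inequality (\ref{lmi}) with $u=\tau\hat w$ gives
\[
\nabla v_\tau^T(A\xi+\tau B\hat w)\le-\epsilon|\xi|^2+K(1+|\xi|).
\]
Also $|\hat w|\le K(1+|\xi|)$. Hence there are $b,r_0>0$, independent of $f$ and $\tau$, such that $|\nabla v_\tau(\xi)|\ge4b|\xi|$ for $|\xi|\ge r_0$.

Suppose that $v_\tau$ is bounded below. The unit speed path of steepest descent from a point $\xi$ with $|\xi|>r_0$ must then reach the sphere of radius $r_0$. On the way, $v_\tau$ decreases by at least $2b(|\xi|^2-r_0^2)$. Since $|\hat f|\le K(1+|\xi|^2)$, it follows that
\begin{equation}\label{coercive}
v_\tau(\xi)\ge2b|\xi|^2-K\qquad\forall\xi .
\end{equation}
The same bound on $\hat f$ now shows that $v_{\tau'}$ is bounded below for all $\tau'$ within a fixed distance of $\tau$. As $v_0\ge0$, finitely many steps give (\ref{coercive}) for $\tau=1$.

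Finally, $V=\Op(v_1)-\frac12\tr P+2\theta(f-\Op(\hat f))$. By Lemma \ref{L1}, $\ip{\psi,V\psi}\ge2b\|\psi\|_1^2-K\|\psi\|\|\psi\|_1$, and Young's inequality gives the claim. \eop

\noindent{\em Proof of Theorem \ref{T1}.}
Take $P$ and $\epsilon$ from Lemma \ref{L6}, and let $f$ and $V$ be as in Lemma \ref{L7}. Since $[f,V]=[f,x^TPx]$, Lemmas \ref{L2} and \ref{L4} apply. Along a trajectory, let $X=x\rho^{1/2}$ and $W=w\rho^{1/2}$. These are vectors of Hilbert--Schmidt operators, and all norms and inner products in this proof are Hilbert--Schmidt. We have $\|X\|^2=E$ and, for almost every $t$,
\begin{equation}\label{dV}
\frac d{dt}\ip V_\rho=2\re\ip{PX,AX+BW}+2\theta\re\ip{W,CAX}+\tr(P\Omega)+2\theta\sum_l\im\ip{y_l\rho^{1/2},n_l^TBW}.
\end{equation}
Inequality (\ref{lmi}) extends to vectors with entries in any real Hilbert space, by summing over an orthonormal basis. Summing (\ref{sector}) over the eigenvectors of $\rho$ gives $\sigma(CX,W)\ge-\delta E^{1/2}$. So the first two terms of (\ref{dV}) add up to at most
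\[
-\epsilon(E+\|W\|^2)+\delta E^{1/2}.
\]

The last term of (\ref{dV}) is the It\^o correction of $2\theta f$. For the Hermitian operators $y=y_l$ and $u=n_l^TBw$, the number
\[
\ip{\rho^{1/2}y,u\rho^{1/2}}=\sum_{i,k}\sqrt{\pi_i\pi_k}\,\ip{e_i,ye_k}\ip{e_k,ue_i}
\]
is real, since complex conjugation interchanges $i$ and $k$. Therefore
\[
\im\ip{y\rho^{1/2},u\rho^{1/2}}=\im\ip{[y,\rho^{1/2}],u\rho^{1/2}}.
\]
The It\^o correction is thus at most $K\,\mathsf I(\rho)^{1/2}\|W\|\le\epsilon\|W\|^2+\alpha\,\mathsf I(\rho)$, for a constant $\alpha>0$ independent of $f$. Consequently
\begin{equation}\label{dV2}
\frac d{dt}\ip V_\rho\le-\frac\epsilon2E+K+\alpha\,\mathsf I(\rho).
\end{equation}

Now define
\[
\Psi(t)=\ip V_{\rho(t)}-\alpha\,\mathsf S(\rho(t)).
\]
Lemma \ref{L7} and (\ref{gibbs}) with $\lambda=b/(2\alpha)$ give
\begin{equation}\label{compare}
\tfrac b2E-K\le\Psi\le KE .
\end{equation}
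When (\ref{dV2}) is combined with Lemma \ref{L5}, the skew information cancels. Thus, for a constant $c_2>0$ independent of $f$,
\[
\Psi(t)-\Psi(s)\le\int_s^t\Big(-\frac\epsilon2E+K\Big)dr\le\int_s^t(-c_2\Psi+K)\,dr\qquad\forall\,0\le s\le t .
\]
In particular $\Psi$ has locally bounded variation. Integrating $e^{c_2r}$ against this inequality gives $\Psi(t)\le e^{-c_2t}\Psi(0)+K/c_2$. Together with (\ref{compare}), this proves (\ref{ms}). \eop

\noindent{\em Proof of Theorem \ref{T2}.}
Theorem \ref{T1} shows that (c) implies (a).

Assume (a), and let $\Gamma$ be real symmetric with $0\le\Gamma\le(2/\gamma)I$. Then $f=\frac12z^T\Gamma z$ belongs to $\cW_{\rm sec}$, and $\ip x_{\rho(t)}=e^{(A+B\Gamma C)t}\ip x_{\rho(0)}$. Applying (\ref{ms}) to coherent states of large amplitude shows that $A+B\Gamma C$ is Hurwitz. In particular $A$ is Hurwitz. If the inequality in (b) fails, there is a real $u\ne0$ with $2u^TG(0)u\ge\gamma|u|^2$. Then $\Gamma=uu^T/(u^TG(0)u)$ lies in the above range, and $\Gamma G(0)u=u$. Hence $A+B\Gamma C$ annihilates the nonzero vector $A^{-1}Bu$. This contradiction proves (b).

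Assume (b). Every real antisymmetric $2\times2$ matrix is a multiple of $\Theta$. So $A=\Theta M-\frac\kappa2I$, where $\kappa=-\tr A>0$. Since $B$ is invertible, we may substitute $u=B^{-1}(i\omega I-A)\xi$ in (\ref{popov}). Then
\[
\sigma(C\xi,u)=\xi^\dagger(Z_0+i\omega Z_1-\omega^2Z_2)\xi,
\]
where $Z_0$ is real symmetric, $Z_1$ is real antisymmetric and $Z_2=\gamma(BB^T)^{-1}>0$. Condition (b) says that $Z_0<0$. Moreover $C^Tu=-((i\omega+\frac\kappa2)\Theta+M)\xi$, and $\xi^\dagger\Theta\xi$ is imaginary. This gives
\[
2\theta\re(i\omega\,u^\dagger C\xi)=i\omega\theta\kappa\,\xi^\dagger\Theta\xi .
\]
Choose $\theta$ so that $\theta\kappa\Theta=-Z_1$. The left side of (\ref{popov}) becomes $\xi^\dagger(Z_0-\omega^2Z_2)\xi<0$, which proves (c). \eop

For Theorem \ref{T3}, let $\Sigma_k$ be the class of smooth functions on $\R^{2n}$ which, together with each of their derivatives, are $O((1+|\xi|)^k)$. We write $g^W$ for the Weyl quantization of $g$, so that $\nabla(g^W)=(\nabla g)^W$.

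\begin{lemma}[See Chapters 4 and 8 of \cite{Zwo}.]\label{L8}
The following statements hold, with bounds which depend only on the bounds in their hypotheses.
\begin{enumerate}
\item[(i)] If $g\in\Sigma_k$ with $k\in\{0,1\}$, then $g^W$ is bounded from $\cH_k$ to $\cH_0$.
\item[(ii)] If an operator and all its iterated derivatives are bounded on $\cH_0$, its Weyl symbol is in $\Sigma_0$.
\item[(iii)] If $\nabla^2h\in\Sigma_0$ and $\nabla v\in\Sigma_1$, then $i[h^W,v^W]-(\nabla v^T\Theta\nabla h)^W$ has its symbol in $\Sigma_1$.
\end{enumerate}
\end{lemma}
These are the Calder\'on--Vaillancourt theorem, Beals' theorem, and the composition formula with its second order remainder, which involves only products of second derivatives of $h$ and $v$.

We also need an elementary fact. If $\nabla g\in\Sigma_k$, convolution with a Gaussian density changes $g$ by an element of $\Sigma_k$, by the mean value theorem. Hence
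\begin{equation}\label{garding}
\|(g^W-\Op(g))\psi\|\le K\|\psi\|_1\qquad\text{if }\nabla g\in\Sigma_1 .
\end{equation}

\noindent{\em Proof of Theorem \ref{T3}.}
Fix $0<c<c_2$, and note that $|F(\xi)|\le K(1+|\xi|)$.

First assume (\ref{ms}). Start the quantum system in $|\xi_0\rangle$, let $\xi(t)=\Phi_t(\xi_0)$, and put $X=(x-\xi(t))\rho(t)^{1/2}$. Lemma \ref{L1}, applied to $D(\xi)^*(\partial_jf)D(\xi)$, gives
\[
\|(\nabla f-\nabla\hat f(\xi))\psi\|\le K\|(x-\xi)\psi\|.
\]
Using Lemmas \ref{L2} and \ref{L4} for $\Lambda$ and the $x_j$, we find
\[
\frac d{dt}\|X\|_{\rm HS}^2=2\re\big\langle X,AX+\Theta(\nabla f-\nabla\hat f(\xi))\rho^{1/2}\big\rangle_{\rm HS}+\tr\Omega\le K(\|X\|_{\rm HS}^2+1).
\]
Since $\|X(0)\|_{\rm HS}^2=n$, for each $T$ there is a constant $K_T$, independent of $\xi_0$ and $f$, such that
\[
|\Phi_T(\xi_0)|^2\le2E(T)+2\|X(T)\|_{\rm HS}^2\le2c_1e^{-c_2T}|\xi_0|^2+K_T .
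\]
Choose $T>0$ with $2c_1e^{-c_2T}\le e^{-cT}$ and iterate. The linear growth of $F$ controls the intermediate times, and (\ref{cl}) follows with rate $c$.

Now assume (\ref{cl}). For $0<\eta\le1/\sqrt2$, define $f_\eta$ by (\ref{average}) and let $h_\eta$ be its Weyl symbol. Taylor's formula and (\ref{shift}), with $\mathbb E\chi=0$, give $\|f-f_\eta\|\le K\eta^2$ and $\|\partial_j(f-f_\eta)\|\le K\eta$. Commuting $x$ through $f-f_\eta$, we obtain
\begin{equation}\label{rough}
\|(f-f_\eta)\psi\|_1\le K\eta\|\psi\|_1 .
\end{equation}
All derivatives of $f_\eta$ of order at least two are bounded, because derivatives beyond the second can be moved onto the Gaussian density. By Lemma \ref{L8}(ii), $\nabla^2h_\eta\in\Sigma_0$, with bounds depending on $\eta$ but not on $f$. In particular $\nabla^2\hat f\in\Sigma_0$. For $\eta<1/\sqrt2$, the function $\hat f$ is a Gaussian convolution of $h_\eta$, so $\nabla h_\eta-\nabla\hat f\in\Sigma_0$.

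Choose $T>0$ with $c_1e^{-(c_2-c)T}\le\frac12$, and put
\[
v(\xi)=\int_0^Te^{ct}|\Phi_t(\xi)|^2dt,\qquad g(\xi)=e^{cT}|\Phi_T(\xi)|^2-|\xi|^2 .
\]
Then $\nabla v^TF+cv=g\le-\frac12|\xi|^2+K$. The linear growth of $F$ gives $2b|\xi|^2-K\le v\le K(1+|\xi|^2)$ for some $b>0$. All derivatives of $F$ of positive order are bounded. By the variational equations, so are those of $\Phi_t$ for $0\le t\le T$. Thus $\nabla v,\nabla g\in\Sigma_1$, uniformly in $f$. The operators $V=v^W$ and $g^W$ are therefore admissible, and (\ref{garding}) gives
\begin{equation}\label{Vbounds}
b\Lambda-K\le V\le K\Lambda,\qquad g^W\le-\tfrac14\Lambda+K .
\end{equation}

By (\ref{gen}), the Weyl symbol of $\cL_0(V)$ is $\nabla v^TA\xi+\frac12\tr(\Omega\nabla^2v)$. Combining this with Lemma \ref{L8}(iii) for $h=h_\eta$ gives
\[
\cL(V)+cV=g^W+r_\eta^W+i[f-f_\eta,V],\qquad r_\eta\in\Sigma_1 .
\]
By (\ref{rough}), the quadratic form of the last term has modulus at most $K\eta\|\psi\|_1^2$, with $K$ independent of $\eta$. The three terms on the right, as well as $V$ and $\cL_0(V)$, are thus bounded forms on $\cH_1$. So $[f,V]$ is one too, and Lemma \ref{L4} applies. Moreover,
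\[
\ip{\psi,(\cL(V)+cV)\psi}\le-\big(\tfrac14-K\eta\big)\|\psi\|_1^2+K_\eta\|\psi\|\|\psi\|_1 .
\]
Fixing $\eta$ with $K\eta\le\frac18$ gives $\cL(V)+cV\le K$. Lemma \ref{L4} and (\ref{Vbounds}) now yield (\ref{ms}) with rate $c$. \eop

\noindent{\em Proof of Corollary \ref{C1}.}
We verify (\ref{cl}) by the classical multiplier and homotopy arguments of \cite{ZF,SK,MR}, keeping track of uniformity. The hypothesis gives $0\le\nabla^2\hat f\le kC^TC$. Hence $\hat f(\xi)=\hat f(0)+\nabla\hat f(0)^T\xi+\varphi(C\xi)$, where $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $0\le\nabla^2\varphi\le kI$.

Consider $\dot\xi=A\xi+Bu$ with $u=\nabla\varphi(C\xi)$, and suppose first that this equation is exponentially stable. Extend a solution by zero to $t<0$, and put $y=C\xi-u/k$ and $\ell=\varphi(C\xi)-|u|^2/(2k)$. The standard inequalities for convex functions with Lipschitz gradient \cite[Theorem 2.1.5]{Nes} give
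\[
u(t)^Ty(t)\ge0,\qquad u(t)^T\big(y(t)-y(t-s)\big)\ge\ell(t)-\ell(t-s).
\]
Integrating, we obtain $\int u^T(y-\mu*y)\,dt\ge0$. Parseval's identity and (\ref{zf}) then give $\epsilon\|u\|_{L^2}^2\le K\|u\|_{L^2}|\xi(0)|$. By time invariance, $\int_t^\infty|\xi|^2\le K|\xi(t)|^2$. Since $|\dot\xi|\le K|\xi|$, we also have $|\xi(t)|^2\le K\int_t^\infty|\xi|^2$. These two bounds imply exponential decay with constants independent of $\varphi$. In particular $|\xi(T)|\le|\xi(0)|/4$ for some $T$ independent of $\varphi$.

This argument applies equally to $\tau\varphi$, $0\le\tau\le1$. If the equation is exponentially stable for one value of $\tau$, Gronwall's inequality gives $|\xi(T)|\le|\xi(0)|/2$, and hence exponential stability, for all values within a fixed distance. It is stable for $\tau=0$, and therefore for $\tau=1$. The constant forcing $\Theta\nabla\hat f(0)$ changes $\xi(T)$ by at most $K$. Iteration gives (\ref{cl}), and Theorem \ref{T3} applies. \eop

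\begin{observation}\label{O1}\rm
The uncertainty set $\cW_2$ of \cite{Pet} lies in both of our sets, for suitable $\delta$ and $\beta$. There $f$ is a power series in $\zeta=(z_1+iz_2)/\sqrt2$ and $\zeta^*$, and we understand the series and its formal derivatives to converge as forms on the Schwartz space. Then $\nabla f=C^Tw$ with $\partial f/\partial\zeta=(w_1-iw_2)/\sqrt2$. The conditions defining $\cW_2$ include
\[
u^*u\le\gamma^{-2}\zeta\zeta^*+\delta_1,\qquad u=\partial f/\partial\zeta-\zeta^*/\gamma,
\]
and bounds on $\partial^2f/\partial\zeta^2$ and $\partial^2f/\partial\zeta\partial\zeta^*$. The first condition bounds $\nabla\hat f(0)$, so $f\in\cW_{\rm sm}$. Also $\nabla u$ is bounded, and the last part of Lemma \ref{L1} gives
\[
\|(w-z/\gamma)\psi\|^2=\|u\psi\|^2+\|u^*\psi\|^2\le\gamma^{-2}\|z\psi\|^2+K\|\psi\|\|\psi\|_1 .
\]
This is (\ref{sector}) for the standard sector with the same $\gamma$.
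\end{observation}

\begin{observation}\label{O2}\rm
The scalar transfer function of \cite{Pet} is $G_1=2e^\dagger Ge$, where $e=(1,i)^T/\sqrt2$. The proof there starts from strict positive realness of $\frac\gamma2-(1+\theta s)G_1(s)$ with $\theta\ge0$. (The sign of $G_1$ varies in \cite{Pet}; this is the sign consistent with the dynamics.) It then uses a solution of the associated matrix inequality of the form $\left[\begin{smallmatrix}P_1&P_2\\\bar P_2&\bar P_1\end{smallmatrix}\right]$. For such a solution, evaluating the inequality on states $(v,\bar v)$, $v\in\mathbb C^n$, and inputs $e^\dagger u$, $u\in\R^2$, gives one half of (\ref{lmi}). Hence Theorem \ref{T1} covers every case to which that proof applies.

A solution of this form is not guaranteed by the scalar condition, and the full matrix $G$ is needed in general. To see this, take $L=\sqrt\kappa\,a$, $z=(q_1,q_2)^T$ and the nominal Hamiltonian $a_1^*a_1-a_2^*a_2$. Then $A$ is Hurwitz and $G(s)=\mathrm{diag}(-1,1)/((s+\kappa/2)^2+1)$. So $G_1=0$, and the scalar condition holds for all $\gamma$. However, $f=\zeta\zeta^*/\gamma$ gives the drift matrix the eigenvalue $-\kappa/2+\sqrt{1/\gamma-1}$, which is positive for small $\gamma$.
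\end{observation}

\section{Analysis of a detuned optical cavity containing a saturated Kerr medium}\label{sec:example}
We add a detuning $\Delta\in\R$ to the cavity model of \cite{Pet}. Thus $n=1$, $\kappa>0$ and
\[
H=\Delta a^*a+f,\qquad L=\sqrt\kappa\,a .
\]
We take $C=I$ and the standard sector (\ref{standard}).

The set $\cW_{\rm sec}$ contains every $f=\varphi(a^*a)$ whose increments $\varphi(k+1)-\varphi(k)$ lie in $[0,2/\gamma]$. Indeed, $(w_1+iw_2)/\sqrt2=[a,f]$, and $u=[a,f]-a/\gamma$ has the form $r(a^*a)a$ with $|r|\le1/\gamma$. Hence $\|u\psi\|^2+\|u^*\psi\|^2\le\gamma^{-2}\|x\psi\|^2$. The increments $\min(2k,2/\gamma)$ describe the Kerr term $(a^*)^2a^2$ with hard saturation. The increments may also alternate between $0$ and $2/\gamma$. In that case $f$ contains a multiple of the parity operator, its second derivatives grow like $\Lambda$, and the criterion of \cite{Pet} does not apply. The set also contains phase sensitive perturbations such as $q^2/\gamma$.

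Here $A=\Delta\Theta-\frac\kappa2I$. A constant unitary matrix diagonalizes $G(s)$, with entries $\mp i/(s+\frac\kappa2\pm i\Delta)$. Condition (\ref{popov}) becomes
\begin{equation}\label{cavity}
\gamma\omega^2+(2+2\gamma\Delta-\theta\kappa)\,\omega+\gamma\Big(\Delta^2+\frac{\kappa^2}4\Big)+2\Delta>0\qquad\forall\omega\in\R .
\end{equation}
The choice $\theta=2(1+\gamma\Delta)/\kappa$ removes the linear term. By Theorems \ref{T1} and \ref{T2}, the cavity is robustly mean square stable over $\cW_{\rm sec}$ if and only if
\begin{equation}\label{exact}
\gamma\Big(\Delta^2+\frac{\kappa^2}4\Big)+2\Delta>0 .
\end{equation}
For $\Delta=0$ this gives stability for all $\gamma,\kappa>0$, as in \cite{Pet}, but now over the whole sector.

For $\Delta<0$ the two criteria also give different parameter ranges. The scalar condition in Observation \ref{O2} is (\ref{cavity}) with $\gamma/2$ in place of $\gamma$ and with $\theta\ge0$. Suppose that $\Delta\le-\kappa/2$. Positivity of its constant term forces $2+\gamma\Delta<0$, so the best non-negative parameter is $\theta=0$. The scalar condition then requires $\gamma>4/\kappa$, whereas (\ref{exact}) requires only $\gamma>2|\Delta|/(\Delta^2+\kappa^2/4)$. The allowable sector is therefore wider by a factor exceeding $2|\Delta|/\kappa$, which is unbounded as the detuning grows.

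\section{Conclusions}\label{sec:conclusions}
We have shown that the quantum Popov criterion holds under a symmetrically ordered finite sector bound alone, for any number of channels and any real Popov parameter. The entropy of the state absorbs the term which previously required bounds on second derivatives. The criterion is exact for one mode with both quadratures perturbed in the standard sector, and this gives the exact robust stability region of a detuned cavity. For perturbations with bounded second derivatives, quantum mean square stability is equivalent to a classical stability property, with the same supremum of decay rates.

The results require linear coupling operators, and they do not cover the unsaturated Kerr Hamiltonian, whose gradient is cubic. We have not obtained a necessary and sufficient condition for several modes under the sector bound alone.

\end{document}
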